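\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\dn}[1]{\|#1\|_{\ZZ}}
\newcommand{\ri}{\mathrm i}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Anisotropic functional deconvolution with a boxcar of variable width and long-memory errors: the optimal design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study anisotropic functional deconvolution with long-memory errors when the kernel is of boxcar type and the experimenter may vary its width from profile to profile, subject to a Lipschitz constraint. We find the best convergence exponent over all such designs and all estimators. It is the minimum of the three exponents known for kernels without Fourier zeros and a fourth one, which comes from Dirichlet's approximation theorem. It is attained by a width that oscillates with vanishing amplitude and period, together with an estimator that borrows the frequencies lost on a profile from its neighbors. When the fourth exponent is the smallest, every design that does not change with the sample size loses a power of the sample size over Sobolev balls.

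{\bf Keywords and phrases: Anisotropic functional deconvolution, boxcar kernel, Diophantine approximation, long memory, optimal design}

{\bf AMS Subject Classification: 62G05, 62G20, 62K05, 11J04}
\end{abstract}

\section{Introduction.}
Suppose that a periodic function $f\in L^2(U)$, $U=[0,1]^2$, has to be recovered from the data
\begin{equation}\label{model}
Y(t_i,x_l)=\int_0^1 f(s,x_l)g(t_i-s,x_l)\,ds+\sigma\xi_{il},\qquad i=1,\dots,N,\quad l=1,\dots,M,
\end{equation}
where $t_i=i/N$, $x_l=l/M$ and the real kernel $g$ is known. The error vectors of the $M$ profiles are independent, centered and Gaussian. The $l$-th one has covariance matrix $\Sigma_l$ and a known memory parameter $\alpha_l\in(0,1]$. Put
\[
\alpha^*=\max_l\alpha_l,\qquad n=MN^{\alpha^*}.
\]
For $1\le u\le N/16$, say that a vector $z\in\mathbb R^N$ \emph{has frequency $u$} if $z_i=\sum_{u/4\le|m|\le4u}c_me^{2\pi\ri mt_i}$. Constant vectors are also said to have frequency $1$.

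\medskip\noindent
{\bf Assumption A.1.} There are $\gamma\in\{0,1\}$ and $C_1<\infty$ such that, for all $l$, all $u$ and all $z$ of frequency $u$,
\begin{equation}\label{A1}
z^T\Sigma_lz\le C_1(N/u^\gamma)^{1-\alpha_l}|z|^2,\qquad z^T\Sigma_l^{-1}z\le C_1(N/u^\gamma)^{\alpha_l-1}|z|^2 .
\end{equation}
Moreover, for a fixed $H$, the set $\mathcal L=\{l:\alpha_l=\alpha^*\}$ meets every block of $H$ consecutive indices.

\medskip
The eigenvalue condition of Benhaddou~(2017) implies \eqref{A1} with $\gamma=0$. Fractional Gaussian noise and fractional ARIMA satisfy \eqref{A1} with $\gamma=1$; see Lemma~\ref{lem:fgn}.

Model \eqref{model} was introduced, with white noise, by Benhaddou et al.~(2013), and long memory was added by Benhaddou~(2017). Later work treats noisy kernels, fractional sheets and irregular sampling (Benhaddou and Liu~(2018a, 2018b), Benhaddou~(2019)). This theory rests on the condition that the Fourier coefficients of the kernel satisfy $|g_m(x)|\asymp|m|^{-\nu}$ on every profile. The condition fails for the boxcar of width $\tau(x)$, for which
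\begin{equation}\label{box}
g_m(x)=\frac{\sin(\pi m\tau(x))}{\pi m\tau(x)} .
\end{equation}
It also fails in marine seismic surveys, where the echo from the sea surface multiplies $g_m(x)$ by $1-e^{-2\pi\ri m\tau(x)}$, with a delay $\tau(x)$ set by the depth of the receiver. Practitioners vary that depth along the cable so that different profiles lose different frequencies (see Soubaras et al.~(2012)).

Boxcar kernels are well studied when $f$ depends on $t$ only. For one channel with a badly approximable width, Johnstone and Raimondo~(2004) and Johnstone et al.~(2004) showed that the zeros raise the degree of ill-posedness from $1$ to $3/2$. Following Casey and Walnut~(1994), De Canditiis and Pensky~(2006) reduced the loss by using several widths. Pensky and Sapatinas~(2010, 2011) showed that it disappears when enough widths are spread over a fixed interval. For multichannel deconvolution with long memory, see Benhaddou et al.~(2014). When $f$ depends on $x$, however, a profile can be helped only by its neighbors, and their widths are close to its own.

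We ask how the width should vary across the profiles, and whether the best choice removes the effect of the zeros. To our knowledge this question has not been considered. Its answer is not the univariate one. For example, take the boxcar, $\gamma=0$, and a Sobolev ball of mixed smoothness $3$ in $t$ and $1$ in $x$. A kernel with the same decay and no zeros has exponent $2/3$. Every constant width has minimax risk at least $cn^{-3/5}$. Every fixed non-constant Lipschitz width, such as the linear one that is optimal in the univariate problem, has minimax risk at least $cn^{-1/2}$. The best Lipschitz design has minimax risk of exact order $n^{-5/8}$, attained by a triangular wave whose amplitude and period are of order $n^{-1/8}$. We prove the general form of these statements, for kernels with any polynomial decay and for anisotropic Besov balls.

\section{Design and Estimation Algorithm.}
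Let $\dn y$ be the distance from $y$ to the nearest integer. Fix $0<\tau_-<\tau_+$ and $L>0$. A \emph{design} is a function $\tau:[0,1]\to[\tau_-,\tau_+]$ with $|\tau(x)-\tau(x')|\le L|x-x'|$. It may depend on $M$ and $N$. The letters $c,C$ denote positive constants that do not depend on $M$, $N$ or, unless stated otherwise, $\tau$.

\medskip\noindent
{\bf Assumption A.2.} Uniformly in the design and in $x$, one has $|g_0(x)|\asymp1$ and
\begin{equation}\label{A2}
|g_m(x)|\asymp|m|^{-\nu}\dn{m\tau(x)},\quad m\ne0,\qquad\text{where}\quad \mu:=2\nu-\gamma(1-\alpha^*)>0 .
\end{equation}

The boxcar \eqref{box} has $\nu=1$. We shall use the triangular waves
\begin{equation}\label{design}
\tau(x)=\tau_0+L_0\big(\ell+\operatorname{dist}(x,2\ell\ZZ)\big),
\end{equation}
where $\tau_0\in(\tau_-,\tau_+)$ is fixed and $L_0\le\min(1,L)$ is a small positive constant. They come in two families, indexed by $Q\ge1$:
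\begin{itemize}
\item {\bf Design I:} $\tau_0$ is a quadratic irrational and $\ell=1/\lceil Q^2\rceil$;
\item {\bf Design II:} $\tau_0$ is rational and $\ell=1/\lceil Q\rceil$.
\end{itemize}
If $L_0$ is small enough, then for all $x$ and $1\le m\le2Q$,
\begin{equation}\label{sep}
\dn{m\tau(x)}\ge c/m\quad\text{(Design I)},\qquad \dn{m\tau(x)}\ge cm/Q\quad\text{(Design II)}.
\end{equation}
Indeed, in Design I, $\dn{m\tau_0}\ge c/m$ by Liouville's inequality, while $m|\tau-\tau_0|\le8L_0/m$. In Design II, $m(\tau-\tau_0)\in[mL_0\ell,4L_0]$, while $\dn{m\tau_0}$ is zero or at least the reciprocal of the denominator of $\tau_0$. We assume $1/\ell=o(M)$, which will hold for our choice of $Q$.

Let $\psi_{j_1,k_1}(t)$ be the periodized Meyer basis, with the constant function at level $j_1=-1$. For a pair $j=(j_1,j_2)$ with $j_2\ge0$, write
\[
u=\max(1,2^{j_1}),\qquad K=2^{j_2}.
\]
The Fourier coefficients $\psi_{j_1,k_1,m}$ are bounded by $u^{-1/2}$ and vanish outside $W_{j_1}=\{m:u/3<|m|<4u/3\}$, with $W_{-1}=\{0\}$. Fix an integer $s_o\ge1$. The estimator uses the levels $j_1\le J_1$, $j_2\le J_2$, where $2^{J_1}$ and $2^{J_2}$ are the largest powers of two below $c\min(M,N)$ and $cM$, for a small $c=c(s_o,H)$. Let $\tilde Y_m(x_l)=N^{-1}\sum_iY(t_i,x_l)e^{-2\pi\ri mt_i}$.

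\medskip\noindent
\emph{Step 1: borrowing the lost frequencies.} Given $j$, put
\[
h=\frac{\min(\ell,1/u,1/K)}{4(s_o+1)},\qquad \delta=\frac{L_0uh}{8},\qquad \chi(y)=\big(1-\dn y/\delta\big)_+ .
\]
Then $h\ge4H/M$ for large $M$. Each $x_l$, $l\in\mathcal L$, lies in a linear piece of $\tau$ of length $\ell$. Moving towards the farther end of this piece, choose \emph{partners} $l_1,\dots,l_{s_o}\in\mathcal L$ with $|x_{l_i}-(x_l\pm ih)|\le H/M$. Let $w_i$ be the Lagrange weights for which $P(x_l)=\sum_iw_iP(x_{l_i})$ whenever $\deg P<s_o$. They are bounded, because the nodes are $h/2$-separated and within $(s_o+1)h$ of $x_l$. For $j_1\ge0$ and $m\in W_{j_1}$, define
\begin{equation}\label{repair}
Z_{m,l}=\big(1-\chi(m\tau(x_l))\big)\frac{\tilde Y_m(x_l)}{g_m(x_l)}+\chi(m\tau(x_l))\sum_{i=1}^{s_o}w_i\frac{\tilde Y_m(x_{l_i})}{g_m(x_{l_i})},
\end{equation}
omitting any term whose weight is zero. Since $2\delta\le|m|\,|\tau(x_{l_i})-\tau(x_l)|\le1/3$,
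\begin{equation}\label{partner}
\dn{m\tau(x_l)}<\delta\quad\Longrightarrow\quad\dn{m\tau(x_{l_i})}\ge\delta\ \text{ for all } i,
\end{equation}
so no division by zero occurs. For $j_1=-1$ put $Z_{0,l}=\tilde Y_0(x_l)/g_0(x_l)$. Finally, let
\[
X_{k_1,l}=\sum_{m\in W_{j_1}}\overline{\psi_{j_1,k_1,m}}\,Z_{m,l}.
\]

\noindent
\emph{Step 2: smoothing across profiles.} On each dyadic interval $I$ of length $1/K$, fit a polynomial of degree less than $s_o$ by least squares to the points $(x_l,X_{k_1,l})$, $l\in\mathcal L$, $x_l\in I$. Multiply the resulting piecewise polynomial by $\psi_{j_1,k_1}(t)$ and sum over $k_1$ to obtain $\tilde P_j(t,x)$. With $\tilde P_{j_1,-1}=0$, expand
\[
\tilde P_{j_1,j_2}-\tilde P_{j_1,j_2-1}=\sum_k\tilde\vartheta_{j,k}\,e_{j,k},
\]
where the $e_{j,k}$ are the $s_ouK$ products of a $\psi_{j_1,k_1}$ and an orthonormal Legendre polynomial on one of the intervals $I$.

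The effect of the zeros on the noise level is described by
\begin{equation}\label{G}
G(u,K)=\begin{cases}
u,& u\le Q,\ \text{Design I},\\
Q^2/u^2,& u\le Q,\ \text{Design II},\\
1+\dfrac1{u\ell}+\dfrac Ku+\dfrac{K^2}{Qu^2},& u>Q .
\end{cases}
\end{equation}

\begin{lemma}\label{lem:var}
Under A.1 and A.2, $\operatorname{Var}(\tilde\vartheta_{j,k})\le Cv_j$, where $v_j=u^\mu G(u,K)/n$.
\end{lemma}

\noindent
\emph{Step 3: thresholding.} In view of Lemma~\ref{lem:var}, set
\begin{equation}\label{est}
\hat f=\sum_{j_1\le J_1,\,j_2\le J_2}\ \sum_k\operatorname{sign}(\tilde\vartheta_{j,k})\big(|\tilde\vartheta_{j,k}|-\lambda_j\big)_+e_{j,k},\qquad \lambda_j=\rho\sqrt{v_j\Delta_j},
\end{equation}
where $\rho$ is a large constant and the numbers $\Delta_j\ge1$ are specified in Theorem~\ref{th:up}.

\section{Convergence rates and optimality of the design.}
Put $p'=\min(p,2)$, $s_i^*=s_i+1/2-1/p$ and $s_i'=s_i+1/2-1/p'$. Let $\eta_{j_2,k_2}(x)$ be a periodized compactly supported wavelet basis of class $C^{s_o}$, again with the constant at level $-1$. Let $\beta_{j_1,k_1,j_2,k_2}$ be the coefficients of $f$ in the basis $\psi_{j_1,k_1}(t)\eta_{j_2,k_2}(x)$.

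\medskip\noindent
{\bf Assumption A.3.} For some $1\le p,q\le\infty$, $s_1>1/p'$ and $1/p'<s_2<s_o$, the function $f$ lies in the ball $B=B^{s_1,s_2}_{p,q}(A)$ given by
\[
\|f\|_B=\Big(\sum_{j_1,j_2}2^{(j_1s_1^*+j_2s_2^*)q}\Big(\sum_{k_1,k_2}|\beta_{j_1,k_1,j_2,k_2}|^p\Big)^{q/p}\Big)^{1/q}\le A .
\]

The minimax risk of a design is $R_{MN}(\tau)=\inf_{\tilde f}\sup_{f\in B}\EE\|\tilde f-f\|_2^2$. Define
\[
r=s_1/s_2,\qquad \kappa=\min\big\{2,\ \max\{1,\ 2+r-\mu\}\big\},
\]
\begin{equation}\label{exps}
d_1=\frac{2s_2}{2s_2+1},\quad d_2=\frac{2s_1}{2s_1+\mu+1},\quad d_3=\frac{2s_1'}{2s_1'+\mu},\quad
d_4=\frac{2(s_1+\kappa s_2)}{2(s_1+\kappa s_2)+\mu+2\kappa},
\end{equation}
and $d=\min\{d_1,d_2,d_3,d_4\}$. For $\gamma=0$, the first three are the exponents of Benhaddou et al.~(2013) and Benhaddou~(2017). We call the set of parameters where $d_4<\min\{d_1,d_2,d_3\}$ the \emph{Diophantine zone}. The last assumption makes the effect of the two grids negligible. It holds, for instance, if $M=N$ and $s_1',s_2'\ge1$.

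\medskip\noindent
{\bf Assumption A.4.} For some $\epsilon>0$, $N\ge n^{\epsilon+1/(2s_1'+\mu)}$ and $M\ge n^{\epsilon+d/(2\min\{s_1',s_2'\})}$.

\medskip
All statements below are for $n$ large enough. We begin with a lower bound that applies to all designs.

\begin{theorem}\label{th:low}
Under A.1--A.4, every design satisfies
\[
R_{MN}(\tau)\ge c\,n^{-d}(\ln n)^{-2\zeta},\qquad \zeta=\II(r=\mu>2).
\]
\end{theorem}

For the upper bound, let $f_m(x)$ be the Fourier coefficients of $f(\cdot,x)$. Let $P_j$ and $\vartheta_{j,k}$ be the output of Steps 1 and 2 when $\tilde Y_m(x_l)$ is replaced by $g_m(x_l)f_m(x_l)$. The next lemma shows that borrowing frequencies preserves sparsity.

\begin{lemma}\label{lem:bias}
Let A.1--A.4 hold with $p\le2$. Then
\begin{gather}
\Big(\sum_k|\vartheta_{j,k}|^p\Big)^{1/p}\le Cu^{-s_1'}K^{-s_2'},\qquad
\Big\|f-\sum_{j_1\le J_1}P_{j_1,J_2}\Big\|_2\le Cn^{-d/2},\label{bias}\\
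|\EE\tilde\vartheta_{j,k}-\vartheta_{j,k}|^2\le Cv_j.\label{alias}
\end{gather}
\end{lemma}

Put
\begin{equation}\label{TQ}
T=n^{d/2},\qquad Q=T^{1/(s_1+\kappa s_2)},\qquad K_u=T^{1/s_2}u^{-r},\qquad D(u)=\min\{\ln u,|\ln(u/Q)|\}.
\end{equation}

\begin{theorem}\label{th:up}
Let A.1--A.4 hold and $s_2>3(1/p-1/2)$. With $Q$ as in \eqref{TQ}, use Design I if $r>\mu$ and Design II if $r\le\mu$. Let $\rho$ be large enough.

{\rm(a)} If $\Delta_j=\ln n$, then $\sup_{f\in B}\EE\|\hat f-f\|_2^2\le Cn^{-d}(\ln n)^4$.

{\rm(b)} In the Diophantine zone, if $\Delta_j=1+D(u)+|\ln(K/K_u)|$, then $\sup_{f\in B}\EE\|\hat f-f\|_2^2\le Cn^{-d}$.
\end{theorem}

The last theorem concerns the two most obvious kinds of design.

\begin{theorem}\label{th:fixed}
Let A.1--A.4 hold, and put
\[
d_{\rm con}=\frac{2s_1}{2s_1+2+\min(\mu,r)},\qquad d_{\rm fix}=\frac{s_2^*}{s_2^*+1}.
\]

{\rm(a)} If $d_{\rm con}\le d$, every constant design, even one depending on $M$ and $N$, has $R_{MN}(\tau)\ge cn^{-d_{\rm con}}$.

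{\rm(b)} If $d_{\rm fix}\le d$, every non-constant design not depending on $M$ and $N$ has $R_{MN}(\tau)\ge c(\tau)n^{-d_{\rm fix}}$.

{\rm(c)} In the Diophantine zone $d_{\rm con}<d$, and also $d_{\rm fix}<d$ if $p\le2$.
\end{theorem}

\begin{remark}{\rm
{\bf(i)} Under the conditions of Theorem~\ref{th:up}, $d$ is the best exponent over all designs and estimators. In the Diophantine zone, $\inf_\tau R_{MN}(\tau)\asymp n^{-d_4}$ with no logarithmic gap, unless $r=\mu>2$. This exception cannot occur for the boxcar.

\noindent{\bf(ii)} For $\mu\le2$ the zone is $\frac23(\mu+1)<s_1/s_2<\mu+2$, and $\kappa=2$ there (see Section~4.1). For the boxcar this gives
\[
\inf_\tau R_{MN}(\tau)\asymp\begin{cases}
n^{-\frac{s_1+2s_2}{s_1+2s_2+3}},&\gamma=0,\quad 2<s_1/s_2<4,\\[4pt]
n^{-\frac{2s_1+4s_2}{2s_1+4s_2+5+\alpha^*}},&\gamma=1,\quad \frac23(2+\alpha^*)<s_1/s_2<3+\alpha^*.
\end{cases}
\]
Thus fractional noise moves the zone, besides reducing the effective sample size. Outside the zone, the design of Theorem~\ref{th:up} attains the exponent $\min\{d_1,d_2,d_3\}$ in spite of the zeros.

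\noindent{\bf(iii)} Theorem~\ref{th:fixed} explains the shape of the design. The width has to move, so that high frequencies lost on one profile are seen on another. It has to move very little, since passing through a fraction with a small denominator erases a low frequency, and low frequencies need the finest resolution in $x$.

\noindent{\bf(iv)} The condition on $\mathcal L$ in A.1 is used only for upper bounds. It does not appear in Benhaddou~(2017), but some such condition is needed for rates in terms of $\alpha^*$: a perturbation supported in $x\le1/2$ is seen only by the profiles in that half, whatever the memory elsewhere.

\noindent{\bf(v)} Once the design is chosen, the estimator in Theorem~\ref{th:up}(a) does not use the Besov parameters, but the design itself does. The condition $s_2>3(1/p-1/2)$ is automatic if $p\ge4/3$ or $s_2>3/2$. When it fails, we prove only the lower bounds. We have not tried to find the right power of $\ln n$ outside the zone.
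}\end{remark}

\section{Proofs.}
\subsection{Preliminaries.}
\begin{lemma}\label{lem:fgn}
Suppose that the errors of profile $l$ are stationary with spectral density $\varsigma_l(y)\asymp|y|^{\alpha_l-1}$ on $[-\frac12,\frac12]$, uniformly in $l$, and that $\alpha_l\ge\alpha_0>0$. Then \eqref{A1} holds with $\gamma=1$.
\end{lemma}
{\bf Proof.} Let $z$ have frequency $u$, and put $y_0=u/N$ and $\hat z(y)=\sum_kz_ke^{-2\pi\ri ky}$. Summing geometric series and applying the Cauchy--Schwarz inequality over $m$ gives $|\hat z(y)|^2\le C|z|^2y_0(y_0+|y|)^{-2}$ for $|y|\notin[y_0/8,8y_0]$. Using Parseval's identity on the remaining set, we get $\int|\hat z|^2|y|^b\,dy\le Cy_0^b|z|^2$ for $|b|\le1-\alpha_0$. Now $z^T\Sigma_lz=\int|\hat z|^2\varsigma_l$. Also $(z^Tw)^2\le(w^T\Sigma_lw)\int|\hat z|^2/\varsigma_l$ for every $w$, so $z^T\Sigma_l^{-1}z\le\int|\hat z|^2/\varsigma_l$. $\Box$

\medskip
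Put $V=n/T^2$. The four inequalities $d\le d_i$ are equivalent, in order, to
\begin{equation}\label{budget}
T^{1/s_2}\le V,\qquad T^{(\mu+1)/s_1}\le V,\qquad T^{\mu/s_1'}\le V,\qquad Q^{\mu+2\kappa}\le V .
\end{equation}
The $i$-th is an equality if $d=d_i$, and holds with a spare factor $n^{c}$ otherwise. By A.4,
\begin{equation}\label{grid}
T^{1/s_1'}=o(\min(M,N)),\qquad T^{1/s_2'}=o(M).
\end{equation}
Note that $K_Q=Q^\kappa$. In particular, $1/\ell\le2Q^\kappa\le2T^{1/s_2}=o(M)$ for the design in Theorem~\ref{th:up}.

The inequalities $d_4<d_1$ and $d_4<d_2$ read $r<\mu+\kappa$ and $\kappa(\mu+1)<r(2\kappa-1)$. The second one gives $r>\frac23(\mu+1)$. It excludes $\kappa=1$, which would require both $r\le\mu-1$ and $r>\mu+1$. If $r\le\mu$, it gives $\kappa<\mu(\kappa-1)$, and so $\mu>2$. Hence, in the zone,
\begin{equation}\label{zone}
\kappa=\min(2,2+r-\mu),\qquad \max(\mu-1,\mu/2)<r<\mu+2,\qquad r\le\mu\ \Rightarrow\ \mu>2 .
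\end{equation}
Also, $r>\frac23(\mu+1)$ and $s_2>1/p'$ imply $s_1>(\mu+1)(1/p'-1/2)$, that is, $d_3>d_2$. So the two inequalities above characterize the zone, and its description in Remark 1(ii) follows.

\subsection{Proof of the lower bounds.}
For a function $\phi(t,x)$, let $z_l$ be the vector of its noiseless observations on profile $l$, and put $\mathcal I(\phi)=\sigma^{-2}\sum_lz_l^T\Sigma_l^{-1}z_l$. We use Assouad's method (see Tsybakov~(2009)) in the following form. If finitely many functions $\phi_i$ are orthogonal, all sums $\sum\pm\phi_i$ lie in $B$, and $\mathcal I(\phi_i)\le C$ for all $i$, then
\begin{equation}\label{assouad}
R_{MN}(\tau)\ge c\sum_i\|\phi_i\|_2^2 .
\end{equation}
To see this, draw the signs at random. Even if all other signs are revealed, any guess of the $i$-th is wrong with probability at least $\Pr(N(0,1)>\sqrt{\mathcal I(\phi_i)})$. Bessel's inequality then gives \eqref{assouad}.

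For each dyadic interval $J$, choose a basis wavelet $\eta_J$ supported in $J$ whose level satisfies $2^{j_2}\asymp1/|J|$. Let $\varphi(t)$ have Fourier coefficients $\varphi_m$ supported in $u/4\le|m|\le4u$, where $1\le u\le N/16$. If $|J|\ge1/M$, then $\sum_l\eta_J(x_l)^2\le CM$. So \eqref{A1}, \eqref{A2} and $\alpha_l\le\alpha^*$ give
\begin{equation}\label{info}
\mathcal I(\varphi\eta_J)\le Cnu^{-\mu}\sup_{x\in J}\sum_m\dn{m\tau(x)}^2|\varphi_m|^2 .
\end{equation}
The same holds with $\eta_J$ replaced by $1$ and $J=[0,1]$. In each use below, the restrictions on $u$ and $|J|$ follow from \eqref{grid}.

Next, suppose that the nonzero coefficients of $\phi$ lie on boundedly many levels, all with $2^{j_1}\asymp u$ and $2^{j_2}\asymp K$. Each of them is at most $C(uK)^{-1/2}\|\phi\|_\infty$, so
\begin{equation}\label{norm}
\|\phi\|_B\le Cu^{s_1}K^{s_2}\|\phi\|_\infty .
\end{equation}
Below, $c_0$ is a small constant that makes the signed sums lie in $B$.

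\medskip\noindent
{\bf Proof of Theorem \ref{th:low}.}

\noindent\underline{\bf Outside the Diophantine zone.} Use one of the following families:
\begin{itemize}
\item if $d=d_1$, the functions $c_0T^{-1}K^{-1/2}\psi_{0,0}\eta_J$, for all $J$ of length $1/K$, with $K\asymp T^{1/s_2}$;
\item if $d=d_2$, the functions $c_0T^{-1}u^{-1/2}\psi_{j_1,k_1}$, for all $k_1$, with $u=2^{j_1}\asymp T^{1/s_1}$;
\item if $d=d_3$, which forces $p<2$, the single function $c_0T^{-1}\psi_{j_1,0}$, with $2^{j_1}\asymp T^{1/s_1'}$.
\end{itemize}
In each case the signed sums lie in $B$, and $\mathcal I\le C$ by \eqref{info} and the relevant equality in \eqref{budget}. So \eqref{assouad} gives $R_{MN}(\tau)\ge cT^{-2}$.

\medskip\noindent\underline{\bf In the Diophantine zone.} Now $V=Q^{\mu+2\kappa}$. Let $K$ be the smallest power of two with $K\ge Q^\kappa$, and cut $[0,1]$ into $K$ dyadic cells. Fix a point $x_I$ in each cell $I$. By Dirichlet's theorem there are coprime integers $a,b$, depending on $I$, with $1\le b\le Q$ and $|b\tau(x_I)-a|\le1/Q$. Hence
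\begin{equation}\label{dir}
|\tau(x)-a/b|\le\frac1{bQ}+LQ^{-\kappa},\qquad x\in I .
\end{equation}
On each cell we construct orthogonal functions with $\mathcal I\le C$ and total squared norm at least $cT^{-2}/K$.

\medskip
\emph{Cells with $b\le Q^{\kappa-1}$.} By \eqref{dir}, $\dn{b\tau(x)}\le(1+L)/Q$ on $I$. Let $u$ be the power of two with $u\le b<2u$. Let $K'$ be the smallest power of two with
\[
K'\ge Q^{\mu+2\kappa-2}u^{-\mu}.
\]
The right side is at least $Q^{\kappa+(\mu-1)(2-\kappa)}$, so $K'\ge K$ by \eqref{zone}. Take the functions
\[
c_0T^{-1}(K')^{-1/2}\cos(2\pi bt)\,\eta_J(x),\qquad J\subset I,\quad|J|=1/K'.
\]
Their total squared norm is of order $T^{-2}/K$. By \eqref{info}, each has $\mathcal I\le CV(K')^{-1}u^{-\mu}Q^{-2}\le C$. By \eqref{norm} and \eqref{zone}, a signed sum over all cells with a given value of $u$ has $B$-norm at most
\[
Cc_0\frac{u^{s_1}(K')^{s_2}}T\le Cc_0\begin{cases}(u/Q)^{(r-\mu)s_2},&r\ge\mu,\\ u^{(r-\mu)s_2},&r<\mu.\end{cases}
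\]
In particular $K'\le CT^{1/s_2}$. The sum of these bounds over dyadic $u\le Q$ is at most $Cc_0(\ln n)^\zeta$.

\medskip
\emph{Cells with $b>Q^{\kappa-1}$.} Here we build functions that are almost invariant under the shift by $a/b$, as in the Rokhlin towers of ergodic theory. Put $Q'=b\lceil Q/b\rceil\in[Q,2Q]$. With $\psi$ the Meyer wavelet on the line, let
\[
\Psi_y(t)=\sqrt{Q'}\sum_{k\in\ZZ}\psi\big(Q'(t+k-y)\big),\qquad y\in(\ZZ/Q')\bmod1 .
\]
These $Q'$ functions are orthonormal, their frequencies satisfy $Q/4\le|m|\le4Q$, and $\sum_y|\Psi_y(t)|\le C\sqrt Q$.

The map $y\mapsto y+a/b$ splits the grid into cycles of length $b$. Put $k_0=\lceil Q^{\kappa-1}\rceil\le b$. From the cycles we can cut at least $Q'/(2k_0)\ge cQ^{2-\kappa}$ disjoint segments $\{y+ka/b:1\le k\le k_0\}$. To each segment attach
\[
\varphi=\sqrt{\frac2{k_0+1}}\ \sum_{k=1}^{k_0}\sin\Big(\frac{\pi k}{k_0+1}\Big)\Psi_{y+ka/b}.
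\]
These functions are orthonormal, and the sum of their absolute values is at most $C\sqrt{Q/k_0}$. Each satisfies $\|\varphi(\cdot-a/b)-\varphi\|_2\le C/k_0$. Since $|e^{2\pi\ri y}-1|\ge4\dn y$, it follows that $\sum_m\dn{ma/b}^2|\varphi_m|^2\le CQ^{2-2\kappa}$. By \eqref{dir}, $|\tau(x)-a/b|\le CQ^{-\kappa}$ on $I$, so
\[
\sum_m\dn{m\tau(x)}^2|\varphi_m|^2\le CQ^{2-2\kappa},\qquad x\in I .
\]
Take the functions $c_0(TQ)^{-1}\varphi(t)\eta_I(x)$. Their total squared norm is at least $cT^{-2}/K$. By \eqref{info}, each has $\mathcal I\le CVQ^{-\mu-2\kappa}=C$. A signed sum over all cells of this kind is bounded by $Cc_0(TQ)^{-1}\sqrt{QK/k_0}\le Cc_0/T$. By \eqref{norm}, its $B$-norm is at most $Cc_0$.

\medskip
Combine the families of all $K$ cells and divide every function by $(\ln n)^\zeta$. Then \eqref{assouad} gives the theorem. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:fixed}.} (a) Let $T_1=n^{d_{\rm con}/2}\le T$ and $Q_1=T_1^{1/s_1}$, so that $n/T_1^2=Q_1^{2+\min(\mu,r)}$. Dirichlet's theorem gives $1\le b\le Q_1$ with $\dn{b\tau}\le1/Q_1$. Take a dyadic $K\asymp(Q_1/b)^r$ and the functions $c_0T_1^{-1}K^{-1/2}\cos(2\pi bt)\eta_J(x)$, $|J|=1/K$. Their signed sums lie in $B$ by \eqref{norm}. By \eqref{info}, $\mathcal I\le CQ_1^{\min(\mu,r)-r}b^{r-\mu}\le C$. Now apply \eqref{assouad}.

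(b) By continuity, $\tau(x_0)=a/b$ for some $x_0$ and some fixed integers $a,b$. Let $J\ni x_0$ have length $1/K$, where $K\asymp n^{1/(2s_2^*+2)}\le T^{1/s_2'}$. Then $\dn{b\tau}\le bL/K$ on $J$. Apply \eqref{info} and \eqref{assouad} to the single function $c_0K^{-s_2^*}\cos(2\pi bt)\eta_J(x)$, with $c_0$ depending on $b$.

(c) The inequality $d_{\rm con}<d_4$ reads $r/(\mu+2)<(r+2)/(\mu+4)$ if $r\ge\mu$, and $r/(r+2)<(r+\kappa)/(r+\kappa+2)$ if $r<\mu$. The first holds because $r<\mu+2$, and the second always holds. If $p\le2$, then $s_2^*/2\le s_2/2<(s_1+\kappa s_2)/(\mu+2\kappa)$ because $2r>\mu$. This is $d_{\rm fix}<d_4$. $\Box$

\subsection{Proof of the upper bounds.}
The points $x_l$, $l\in\mathcal L$, have gaps between $1/M$ and $H/M$, and $K\le cM$. Hence $M^{-1}\sum_{l\in\mathcal L,\,x_l\in I}P(x_l)^2\asymp\int_IP^2$ for $\deg P<s_o$. It follows that each Legendre coefficient of the fit in Step 2 has the form
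\begin{equation}\label{ls}
\sum_{l\in\mathcal L,\,x_l\in I}\omega_lX_{k_1,l},\qquad|\omega_l|\le C\sqrt K/M .
\end{equation}
Each $\tilde\vartheta_{j,k}$ is a combination, with bounded weights, of at most $s_o+1$ such coefficients from levels $j_2$ and $j_2-1$. As $G$ is nondecreasing in $K$, it suffices to prove Lemma~\ref{lem:var} and \eqref{alias} for the sums \eqref{ls}. We write the proofs for $j_1\ge0$. For $j_1=-1$ nothing is borrowed, and the same bounds follow from $|g_0|\asymp1$ and $G\ge1$.

\medskip\noindent
{\bf Proof of Lemma \ref{lem:var}.} We first show, by a separation argument of the kind used by Johnstone and Raimondo~(2004), that for every $x$,
\begin{equation}\label{sum}
\frac1u\sum_{m\in W_{j_1}}\big(\dn{m\tau(x)}+\delta\big)^{-2}\le CG(u,K).
\end{equation}
Let $u\le Q$. For Design II, \eqref{sum} is immediate from \eqref{sep}. For Design I, \eqref{sep} shows that the points $m\tau(x)$, $0\le m\le2u$, are $c/u$-separated modulo one. So the sum over $m$ is at most $C\sum_{k\ge1}(u/k)^2\le Cu^2$.

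Let $u>Q$. Cover $W_{j_1}$ by $O(u/Q)$ blocks of $\lceil Q\rceil$ consecutive integers. In both designs the points $m\tau(x)$ of one block are $c/Q$-separated. So a block contributes at most $C\sum_{k\ge0}(k/Q+\delta)^{-2}\le C(\delta^{-2}+Q/\delta)$, and the left side of \eqref{sum} is at most $C(\delta^{-1}+Q^{-1}\delta^{-2})$. Since $\delta^{-1}\asymp1+1/(u\ell)+K/u$ and $1/(u\ell)\le2Q$, this proves \eqref{sum}.

By \eqref{A2} and \eqref{partner}, every multiplier of a $\tilde Y_m$ in \eqref{repair} is at most $Cu^\nu/(\dn{m\tau(x_l)}+\delta)$ in absolute value. Hence $X_{k_1,l}$ is a sum of $s_o+1$ terms of the form
\begin{equation}\label{mult}
\sum_{m\in W_{j_1}}b_m\tilde Y_m(x_{l'}),\qquad l'\in\mathcal L,\qquad\sum_m|b_m|^2\le Cu^{2\nu}G(u,K).
\end{equation}
By \eqref{A1}, $\operatorname{Var}X_{k_1,l}\le CN^{-\alpha^*}u^\mu G(u,K)$. A profile is a partner of at most $2s_o(2H+1)$ others, so each $X_{k_1,l}$ is independent of all but boundedly many of the $X_{k_1,l'}$. Since $\sum_l\omega_l^2\le C/M$, the variance of \eqref{ls} is at most $Cv_j$. $\Box$

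\medskip\noindent
{\bf Proof of Lemma \ref{lem:bias}.} The triangle function has the expansion $\chi(y)=\sum_k\chi_ke^{2\pi\ri ky}$ with $\chi_k\ge0$ and $\sum_k\chi_k=1$. So the operator $\Pi_l$ with Fourier multiplier $\chi(m\tau(x_l))$ is an average of translations, and it is a contraction of $L^p[0,1]$. Let $E_{j_1}$ be the projection onto the Meyer level $j_1$ in the variable $t$. It is bounded on $L^p$, uniformly in $j_1$. On $I$, the function $P_j$ is the least squares fit to the values
\[
E_{j_1}\Big[f(\cdot,x_l)+\Pi_l\Big(\sum_iw_if(\cdot,x_{l_i})-f(\cdot,x_l)\Big)\Big].
\]
Here $f$ may be replaced by $F=\sum_{|i-j_1|\le1}E_if$, which has the same Fourier coefficients on $W_{j_1}$. The construction is linear and uses only points of the tripled interval $3I$. It returns $E_{j_1}P$ when applied to a polynomial $P$ in $x$ of degree less than $s_o$ with coefficients in $L^p$. Therefore, by \eqref{ls},
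\[
\sup_{x\in I}\|(P_j-E_{j_1}f)(\cdot,x)\|_p\le C\mathcal E_I(F),\qquad \mathcal E_I(F)=\inf_P\sup_{x\in3I}\|(F-P)(\cdot,x)\|_p .
\]
Write $F=\sum_iF_i$, where $F_i=\sum_ka_{i,k}(t)\eta_{i,k}(x)$. By A.3, $(\sum_k\|a_{i,k}\|_p^p)^{1/p}\le Cu^{-s_1}2^{-is_2^*}$. Approximate $F_i$ by its Taylor polynomial if $2^i\le K$, and by zero otherwise. The supports of the $\eta_{i,k}$ have bounded overlap, so
\[
\Big(\frac1K\sum_I\mathcal E_I(F_i)^p\Big)^{1/p}\le Cu^{-s_1}2^{-is_2}\begin{cases}(2^i/K)^{s_o},&2^i\le K,\\(2^i/K)^{1/p},&2^i>K.\end{cases}
\]
Since $1/p<s_2<s_o$, summing over $i$ gives
\begin{equation}\label{approx}
\|P_j-E_{j_1}f\|_{L^p(U)}\le Cu^{-s_1}K^{-s_2}.
\end{equation}
Also $\|E_{j_1}f\|_{L^p(U)}\le Cu^{-s_1}$. The $\ell^p$ norm of the coefficients of a function in the system $(e_{j,k})_k$ is at most $C(uK)^{1/p-1/2}$ times its $L^p$ norm. This proves the first bound in \eqref{bias}.

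Next, $B\subset B^{s_1',s_2'}_{2,\infty}(A)$ and $s_2'>1/2$. So \eqref{approx} also holds in $L^2$, with exponents $s_1',s_2'$. The second norm in \eqref{bias} is thus at most $C(2^{-J_1s_1'}+2^{-J_2s_2'})$, which is at most $C/T$ by \eqref{grid}.

The same embedding gives $\sum_{|m|\ge y}|f_m(x)|^2\le Cy^{-2s_1'}$ for all $x$ and all $y\ge1$. For $|m|<N/2$, the aliasing error is
\[
\EE\tilde Y_m(x_l)-g_m(x_l)f_m(x_l)=\sum_{k\ne0}g_{m+kN}(x_l)f_{m+kN}(x_l).
\]
Group the frequencies $m+kN$ into dyadic blocks. The $\ell^2$ norm of this error over $m$ is then at most $C\sum_{i\ge0}2^{i/2}(2^iN)^{-s_1'-\nu}\le CN^{-s_1'-\nu}$. By \eqref{mult} and $\sum_l|\omega_l|\le C$, its squared contribution to \eqref{ls} is at most
\[
Cu^{2\nu}G(u,K)N^{-2s_1'-2\nu}\le Cu^\mu G(u,K)N^{-2s_1'-\mu}\le Cv_j ,
\]
where we used $u\le N$ and A.4. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:up}.} We may assume $p<2$. Indeed, if $p\ge2$, then $B\subset B^{s_1,s_2}_{p_1,\infty}(CA)$ for every $p_1<2$. For $p_1$ close to $2$ all assumptions remain valid. The value of $d$ and membership of the zone do not change, since $d_3>d_2$. Put $\theta=2/p-1$, so that $s_i'=s_i-\theta/2$. The extra hypothesis of the theorem says that $s_2'>\theta$.

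\medskip\noindent\underline{\bf The risk of one level.} Soft thresholding of $\vartheta+z$ at $\lambda$ has error at most $\min(|\vartheta|,2\lambda)+(|z|-\lambda)_+$. For $|z|\le\lambda$ this is the observation of Donoho~(1995), and the general case follows because the rule is $1$-Lipschitz. By Lemma~\ref{lem:var}, \eqref{alias} and the Gaussian tail bound, the expected squared error $\mathcal R_j$ of the coefficients of level $j$ satisfies
\begin{equation}\label{level}
\mathcal R_j\le C\sum_k\min(\vartheta_{j,k}^2,\lambda_j^2)+CuKv_je^{-c\rho^2\Delta_j}.
\end{equation}
Put $\mathcal B_j=\sum_k\min(\vartheta_{j,k}^2,v_j)$ and $S(u,K)=(Tu^{-s_1'}K^{-s_2'})^{2/\theta}$. By \eqref{bias} and the inequality $\min(\vartheta^2,v)\le|\vartheta|^pv^{1-p/2}$,
\begin{equation}\label{ideal}
T^2\mathcal B_j\le C\min\Big\{\frac{u^{\mu+1}KG(u,K)}V,\ \Big(\frac{u^\mu S(u,K)G(u,K)}V\Big)^{1-p/2}\Big\}.
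\end{equation}
Let $u_*=T^{1/s_1}$ and $u_{**}=T^{1/s_1'}$, so that $Q<u_*<u_{**}$. Note that $S(u,K_u)=uK_u$ and $K_{u_*}=1$.

\medskip\noindent\underline{\bf The curve $K=K_u$.} For $1\le u\le u_*$ put $\Gamma(u)=u^{\mu+1}K_uG(u,K_u)$. We claim that
\begin{equation}\label{Gamma}
\Gamma(u)\le CV\ \text{ always},\qquad\Gamma(u)\le CVe^{-cD(u)}\ \text{ in the zone}.
\end{equation}
Let $V_0$ be the largest of the first three left sides in \eqref{budget}, and let $V_1=Q^{\mu+2\kappa}$. The function $u^{\mu+1}K_u$ is monotone, so it is at most $V_0$ on $[1,u_*]$. For $u>Q$ we have $K_u\le Q^2\le Qu$. Hence, for such $u$, $G(u,K_u)\le C(1+Q^2/u)$ in Design I and $G(u,K_u)\le C(1+K_u/u)$ in Design II. Using $K_u=Q^\kappa(u/Q)^{-r}$, and $\kappa=2$ in Design I, we obtain these bounds for $\Gamma(u)$, up to constants:
\[
\begin{array}{l|c|c}
&1\le u\le Q&Q<u\le u_*\\\hline
\text{Design I }(r>\mu)&V_1(u/Q)^{\mu+2-r}&V_0+V_1(u/Q)^{\mu-r}\\
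\text{Design II }(r\le\mu)&Q^{r+\kappa+2}u^{\mu-1-r}&V_0+V_1(u/Q)^{\mu-2r}
\end{array}
\]
Each power of $u$ is largest at an endpoint. In Design I, the left entry has endpoint values $T^{1/s_2}$ and $V_1$, and the power on the right decreases from $V_1$. In Design II, the left entry has endpoint values $Q^{r+\kappa+2}$ and $Q^{\mu+\kappa+1}$. Both are at most $V_1$, since $\kappa=\max(1,2+r-\mu)$. The power on the right has endpoint values $V_1$ and $u_*^\mu\le V_0$. This proves the first claim.

In the zone, $V_0\le Vn^{-c}$ and $D(u)\le C\ln n$. By \eqref{zone}, $\mu+2-r>0$, $\mu-1-r<0$ and $\mu-2r<0$. So each power in the table decays geometrically away from $u=1$ or from $u=Q$. This proves the second claim.

\medskip\noindent\underline{\bf Levels with $u\le u_*$.} As a function of $K$, $G$ is nondecreasing and $G/K^2$ is nonincreasing. Also $S\propto K^{-2s_2'/\theta}$, with $2s_2'/\theta>2$. Use the first bound in \eqref{ideal} for $K\le K_u$ and the second for $K>K_u$. Together with the first claim in \eqref{Gamma}, this yields
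\begin{equation}\label{lowlev}
T^2\mathcal B_j\le C\big(\Gamma(u)/V\big)^{1-p/2}e^{-c|\ln(K/K_u)|}.
\end{equation}

\noindent\underline{\bf Levels with $u_*<u\le u_{**}$.} The product $SG$ is largest at $K=1$, so
\[
u^\mu S(u,K)G(u,K)\le u^\mu S(u,1)\Big(3+\frac1{u\ell}\Big).
\]
The power $u^\mu S(u,1)$ has endpoint values $u_*^{\mu+1}$ and $u_{**}^\mu$, both at most $V_0$. In Design II, $1/(u\ell)\le2$. In Design I, $u^{\mu-1}S(u,1)/\ell$ is proportional to $u^{\mu-2s_1/\theta}$. This decreases, because $s_1>\mu s_2>\mu\theta/2$, and its value at $u_*$ is at most $\Gamma(u_*)$. Hence
\begin{equation}\label{midlev}
T^2\mathcal B_j\le C\ \text{ always},\qquad T^2\mathcal B_j\le Cn^{-c}\ \text{ in the zone}.
\end{equation}

\noindent\underline{\bf Levels with $u>u_{**}$.} By \eqref{bias},
\begin{equation}\label{highlev}
\Big(\sum_k\vartheta_{j,k}^2\Big)^{1/2}\le CT^{-1}(u/u_{**})^{-s_1'}K^{-s_2'}.
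\end{equation}

\noindent\underline{\bf Conclusion.} The sum $\sum_{j,k}\vartheta_{j,k}e_{j,k}$ telescopes to $\sum_{j_1\le J_1}P_{j_1,J_2}$, which is within $C/T$ of $f$ by \eqref{bias}. It remains to add up the errors of the levels. Note that $uKv_j\le n^C$ at all levels.

(a) For large $\rho$, \eqref{level} and \eqref{Gamma}--\eqref{highlev} give $\mathcal R_j\le CT^{-2}\ln n$ for all $j$. Levels with different $j_1$ are orthogonal. By the Cauchy--Schwarz inequality in $j_2$, the total is at most $(J_2+1)\sum_j\mathcal R_j\le CT^{-2}(\ln n)^4$.

(b) These thresholds grow with the distance from the critical levels, an idea of Delyon and Juditsky~(1996). We have $\Delta_j\le C\ln n$ for all $j$, and $\Delta_j\ge c\ln n$ if $u>u_*$. If $u\le u_*$, then $uKv_j\le CT^{-2}\max(1,K/K_u)^3$ by \eqref{Gamma}. So $uKv_j\le CT^{-2}e^{C\Delta_j}$ at all levels. For large $\rho$, the last term of \eqref{level} is therefore at most $CT^{-2}e^{-\Delta_j}$.

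For $u\le u_{**}$, \eqref{Gamma}--\eqref{midlev} bound the first term of \eqref{level} by $CT^{-2}\Delta_je^{-c\Delta_j}$. For $u>u_{**}$ we bound it by \eqref{highlev}. For every $c>0$, the sum $\sum_je^{-c\Delta_j}$ is bounded uniformly in $n$. Hence $\sum_j\mathcal R_j^{1/2}\le C/T$, and Minkowski's inequality completes the proof. $\Box$

\end{document}
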